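\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\bmed}{\hat\beta^{\ell_1}}
\newcommand{\FWER}{\operatorname{FWER}}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\Ot}{\tilde O}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{\bf Error control and sign recovery with Lasso-Zero: how much straw does the haystack need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lasso-Zero selects variables by appending $q$ columns of pure noise to an $n\times p$ design, interpolating the response with minimal $\ell_1$-norm, taking medians over repetitions, and thresholding at a pivotal null quantile. Its published theory leaves out the noise columns, the median and the pivot. We analyze the complete procedure for i.i.d.~Gaussian designs. Down to events of polynomially small probability, and without any sparsity assumption, its coefficients behave like independent soft-thresholded medians of correlated Gaussian variables. Error control undergoes two phase transitions. The false discovery rate is asymptotically controlled at all levels if and only if $p+q\gg\min(p,n\log n)$, and the family-wise error rate if and only if $\log\{(p+q)/n\}\gg\sqrt{\log n}$. We compute the worst-case family-wise error rate across the second transition, and give an explicit threshold that is valid on both sides of it. We also find the signal strength needed for sign recovery, with its exact constant, which measures what the noise columns and the median contribute.
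\end{abstract}

\section{Introduction}

\subsection{Variable selection by overfitting in the linear model}

Many studies measure more predictors than observations and ask which predictors matter. In the linear model
\begin{equation}\label{model}
y=X\beta^0+\epsilon,\qquad X\in\R^{n\times p},\quad \epsilon\sim N_n(0,\sigma^2I),
\end{equation}
this means estimating the support $S^0$ of $\beta^0$, whose size is denoted $s^0$. An estimate $\hat S$ should detect weak coefficients and keep at least one of
\[
\FWER=\p(\hat S\not\subset S^0),\qquad \FDR=\E\,\frac{\abs{\hat S\setminus S^0}}{\abs{\hat S}\vee1}
\]
below a prescribed level $\alpha$.

The Lasso-Zero estimator of \citet{DS} begins by making the problem larger. It appends a Gaussian noise dictionary $G\in\R^{n\times q}$, the ``straw'', and solves the basis pursuit (BP) problem
\begin{equation}\label{bp}
\min_{\beta,\gamma}\ \norm{\beta}_1+\norm{\gamma}_1\quad\text{s.t.}\quad y=X\beta+G\gamma .
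\end{equation}
The solutions for $M$ dictionaries are combined by a median and thresholded. The threshold is a quantile universal threshold (QUT) in the sense of \citet{QUT}, made free of $\sigma$ by means of the straw coefficients.

Two empirical findings motivate the method. First, the straw and the median help to detect weak signals. Second, although QUT is calibrated only under $\beta^0=0$, the FDR stays below $\alpha$ for i.i.d.~Gaussian designs when signal is present. The accompanying theorems concern $q=0$ and $M=1$. They give sign recovery for coefficients of order $\sigma\sqrt n$, and error control when $p\le n$ and $\sigma$ is known. They explain neither finding.

\subsection{Our approach and contribution}

We determine when each finding holds for large i.i.d.~Gaussian designs. Write $N=p+q$.

Our main result, Theorem~\ref{thm:qut}, concerns the pivotal QUT. Among all signals that explain at most a fraction $R^2$ of the variance,
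\[
\sup_{\beta^0}\FWER\longrightarrow1-(1-\alpha)^{\exp(LR^2)},\qquad L=\lim\frac{\log n}{2\log^2(N/n)} .
\]
The FDR is controlled at all levels exactly when $N\gg\min(p,n\log n)$. With the default $q=n$ and $p\ge3n$ proportional to $n$, both guarantees fail: the worst FWER tends to one, and the worst FDR is $\exp\{-\Theta(\sqrt{\log(1/\alpha)})\}$ for small $\alpha$. Enough straw repairs this. So does a new threshold, read from the dual solutions of~(\ref{bp}), which does not require simulating Lasso-Zero under the null model (Proposition~\ref{prop:new}).

Theorem~\ref{thm:sign} gives the sharp boundary for sign recovery as a function of $(n,p,s^0,q,M)$, linear sparsity included. It is of order $\sigma\sqrt{\log p/n}$, and the new threshold attains it without knowing $\sigma$ or $s^0$. For sparse signals it equals the boundary of an orthogonal design if and only if $N/n\to\infty$.

These questions are decided by the few largest of $p$ coefficients, about which a limiting empirical distribution says nothing. We need joint tail probabilities of size $1/p^\ell$, with vanishing relative error, for several dependent linear programs. Theorem~\ref{thm:main} provides them. The key step shows that the value of a linear program, although piecewise linear, is very nearly quadratic in the direction of a deleted column.

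\subsection{Related work}

Thresholded BP was studied by \citet{SZ}, and \citet{TB} showed that it recovers identifiable sign vectors as the amplitudes diverge. \citet{RLZ} extend these results to corrupted data. They also omit the dictionaries, and suggest that their large beta-min condition is an artefact of the proof. \citet{WDY} found the squared $\ell_2$-error of BP to be $\sigma^2/\log(p/n)$ when $p\gg n$; see also \citet{KP}. Used coordinatewise, this requires coefficients larger than ours by almost $\sqrt n$.

The closest work is that of \citet{LW}, who compute the risk of BP for $p$ proportional to $n$. Equations~(\ref{E1}) and~(\ref{E2}) below are theirs, and are a limit of those of \citet{BM} for the Lasso. Equations for the correlation between members of an ensemble appear in \citet{KPDTB} for subsampled penalized estimators. These works describe averages over coordinates. Our proofs borrow the use of Gordon's inequality from \citet{TOH} and \citet{MM}, the leave-one-out viewpoint from \citet{EK} and \citet{CMW}, and the use of Gaussian rotations for a single coordinate from \citet{BZ}. When the law of $X$ is known, other procedures control errors by construction \citep{CFJL}; our question is whether Lasso-Zero does.

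\subsection{Organization of the paper}

Section~\ref{sec:lz} describes the distribution of Lasso-Zero. Section~\ref{sec:thr} treats the threshold and Section~\ref{sec:sign} sign recovery. Limitations are discussed in Section~\ref{sec:disc}, and the three theorems are proved in the appendix.

\medskip\noindent
\textbf{Notation:} $Z$ is standard normal, with density $\phi$ and upper tail $\bar\Phi$. Soft thresholding is $\eta_t(x)=\sign(x)(\abs x-t)_+$, and $c_t(x)=x-\eta_t(x)$. We put $a(\mu,t)=\p(\abs{\mu+Z}>t)$ and $a(t)=a(0,t)$. Given $\abs Z>t$, the excess $\abs Z-t$ has median $m(t)$ and second moment $w(t)$. Both decrease strictly, $w(0)=1$ and $w(t)\le2/t^2$. For standard normal $Z_1,Z_2$ with correlation $r$,
\[
b_r(\mu,t)=\p(\abs{\mu+Z_1}\le t<\abs{\mu+Z_2}).
\]
The constants $c,C>0$ may change from line to line and never depend on $n$, $\beta^0$, $\sigma$ or $\alpha$. Inequalities are meant for $n$ large enough.

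\section{Lasso-Zero and its Gaussian equivalent}\label{sec:lz}

\begin{defn}[\citealp{DS}]
Let $G^{(1)},\dots,G^{(M)}$ be independent $n\times q$ matrices with i.i.d.~$N(0,1)$ entries, and let $(\hat\beta^{(k)},\hat\gamma^{(k)})$ solve~(\ref{bp}) with $G=G^{(k)}$. Let $\bmed$ be the componentwise median of the $\hat\beta^{(k)}$. At threshold $\tau$, \emph{Lasso-Zero} selects $\hat S=\{j:\abs{\bmed_j}>\tau\}$, with the signs of $\bmed$.
\end{defn}

Let $s(y)$ be the median absolute deviation of all nonzero entries of $\hat\gamma^{(1)},\dots,\hat\gamma^{(M)}$. Let $\hat v^{(k)}$ be the dual solution, which maximizes $y^Tv$ subject to $\norm{(X\mid G^{(k)})^Tv}_\infty\le1$. For a fixed $\kappa\in(0,1)$ and $n\to\infty$, we use the following assumptions:
\begin{enumerate}[A)]
\item $X$ has i.i.d.~$N(0,1)$ entries and is independent of $\epsilon$, $\sigma>0$, and $M$ is fixed and odd;
\item $n\le p\le n^{1/\kappa}$, $\ 0\le q\le p\sqrt n$ and $N\ge(1+\kappa)n$;
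\item $qn/N\ge n^\kappa$.
\end{enumerate}
The primal and dual solutions are then almost surely unique. Assumption C) is needed only where $s(y)$ is used: it ensures that many straw coefficients are nonzero. For $q=n$ it allows $p$ up to almost $n^2$.

Three numbers describe the estimator: a noise level $\nu$, a shrinkage $t$ and a correlation $\rho$. Put $\omega=\sigma/\nu$, $\mu_j=\beta^0_j/\nu$ for $j\le p$, and $\mu_j=0$ for $p<j\le N$. The pair $(\nu,t)$ solves
\begin{align}
\sum_{j\le N}a(\mu_j,t)&=n,\label{E1}\\
\omega^2+\sum_{j\le N}\E\{\eta_t(\mu_j+Z)-\mu_j\}^2&=n.\label{E2}
\end{align}
Let $t_0$ be given by $a(t_0)=n/N$. Equation~(\ref{E1}) defines $t$ as a continuous function of $\nu$. The left side of~(\ref{E2}) then tends to $\infty$ as $\nu\to0$ and to $nw(t_0)<n$ as $\nu\to\infty$. So a solution exists, and any solution may be used. Finally, $\rho$ is the zero of
\begin{equation}\label{E3}
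f(r)=\int_r^1\Big\{qa(t)+\sum_{j\le p}b_u(\mu_j,t)\Big\}du-qa(t)w(t),\qquad -1\le r\le1 .
\end{equation}
This function decreases strictly and $f(1)\le0\le f(1-w(t))$, so
\begin{equation}\label{rho}
1-w(t)\le\rho\le1 .
\end{equation}
When $\beta^0=0$ we have $t=t_0$, and we write $\rho_0$ for $\rho$.

Let $W$ be the median of $M$ jointly Gaussian standard variables with common correlation $\rho$, and set
\[
\Psi_\rho(x)=\p(W>x),\qquad\varsigma^2=\rho+\frac{2(1-\rho)}{M+1}.
\]
Put $\hat t=1/\norm{\hat v^{(1)}}_2$, and let $\hat\rho$ be the positive part of the cosine between $\hat v^{(1)}$ and $\hat v^{(2)}$. For $M=1$, $\Psi_\rho=\bar\Phi$ and $\hat\rho$ is not needed.

\begin{theorem}\label{thm:main}
Assume A), B) and
\begin{equation}\label{adm}
\nu\le\sigma(\log n)^{1/\kappa}/\sqrt n .
\end{equation}
There are random variables $W_1,\dots,W_p$ such that
\[
\bmed_j=\nu\,\eta_t(\mu_j+W_j),\qquad j=1,\dots,p,
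\]
and an event $\mathcal E$ of probability at least $1-n^{-c}$ with the following property. For fixed $\ell$ and $D$, uniformly over distinct indices $j_1,\dots,j_\ell$ and half-lines $I_1,\dots,I_\ell$,
\begin{equation}\label{product}
\p(\mathcal E,\ W_{j_1}\in I_1,\dots,W_{j_\ell}\in I_\ell)=\{1+O(n^{-c})\}\prod_{i\le\ell}\p(W\in I_i)+O(n^{-D}).
\end{equation}
Moreover, with probability tending to one, $\abs{\hat t-t}\le n^{-c}$, $\abs{\hat\rho-\rho}\le n^{-c}$ and, under C),
\[
s(y)=\nu\,m(t)\{1+O(n^{-c})\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. Condition~(\ref{adm}) does not require sparsity. By Lemma~\ref{lem:scalar} it holds whenever $\norm{\beta^0}_2=O(\sigma\log n)$. It also holds for the sparse signals of arbitrarily large amplitude considered in Section~\ref{sec:sign}.

\section{Selecting the threshold}\label{sec:thr}

\subsection{Error rates of the pivotal QUT}

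Let $F_P$ be the distribution function, given $X$, of $P=\norm{\bmed}_\infty/s(y)$ under $\beta^0=0$. The pivotal QUT of \citet{DS} is
\begin{equation}\label{qut}
\tau^{\rm QUT}_\alpha=s(y)F_P^{-1}(1-\alpha).
\end{equation}
Fix $\alpha,R^2\in(0,1)$. The suprema below are over
\[
\mathcal B=\big\{\beta^0\in\R^p:\norm{\beta^0}_2^2\le R^2(\norm{\beta^0}_2^2+\sigma^2)\big\},
\]
and error rates average over the design, the noise and the dictionaries.

\begin{theorem}\label{thm:qut}
Assume A), B), C) and $N\ge4n$, and let Lasso-Zero be tuned by~(\ref{qut}).
\begin{enumerate}[(a)]
\item If $\log n/\{2\log^2(N/n)\}\to L\in[0,\infty]$, then
\[
\sup\FWER\to1-(1-\alpha)^{\exp(LR^2)} .
\]
\item If $N/\min(p,n\log n)\to\infty$, then $\sup\FDR\to\alpha$. If this ratio is bounded, then $\liminf_n\sup\FDR>\alpha$ for every sufficiently small $\alpha$.
\item Let $\alpha\le1/2$. In all cases $\limsup_n\sup\FDR\le C\exp\{-c\sqrt{\log(1/\alpha)}\}$. If $q=O(p)$ and $p=o(n\log n)$, then also $\liminf_n\sup\FDR\ge\exp\{-C\sqrt{\log(1/\alpha)}\}$.
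\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:qut}, and the mechanism is the following. BP has $n$ active columns. A signal claims some of these places, so the entry level $t$ rises and the straw coefficients, of size $\nu m(t)$, shrink relative to $\nu$. The pivot mistakes this for a smaller noise level. The resulting relative error is at worst about $R^2/t^4$, but it acts on a quantile of size $\sqrt{2\log p}$. This multiplies the expected number of false discoveries by $\exp(2R^2\log p/t^4)$.

\subsection{A threshold that remains valid in the presence of signal}

The dual solutions reveal the change in $t$, so it can be corrected. Put $\lambda=-\log(1-\alpha)$ and
\begin{equation}\label{new}
\hat\tau_\alpha=\frac{s(y)}{m(\hat t)}\Big\{\Psi_{\hat\rho}^{-1}\Big(\frac\lambda{2p}\Big)-\hat t\Big\}.
\end{equation}
This uses only the $M$ linear programs that have already been solved.

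\begin{prop}\label{prop:new}
Under A), B) and C), uniformly over signals satisfying~(\ref{adm}), Lasso-Zero tuned by~(\ref{new}) has
\[
\FWER=1-(1-\alpha)^{1-s^0/p}+o(1)\le\alpha+o(1).
\]
\end{prop}

\begin{proof}
Let $2p\Psi_\rho(x)=\lambda$. By Lemmas~\ref{lem:scalar} and~\ref{lem:tail}, $x\sim\varsigma\sqrt{2\log p}$ and $x-t\ge cx$. Theorem~\ref{thm:main} and Lemma~\ref{lem:tail}(iii) give $\hat\tau_\alpha=\nu\{x-t+O_\p(n^{-c})\}$. Now apply Lemma~\ref{lem:rates}.
\end{proof}

\section{Sign recovery}\label{sec:sign}

Let $1\le s^0<n$. Sending the nonzero coefficients to infinity in~(\ref{E1})--(\ref{E3}) defines $t_*$, $\nu_*$ and $\rho_*$:
\begin{gather*}
(N-s^0)a(t_*)=n-s^0,\qquad\sigma^2/\nu_*^2=n-s^0(1+t_*^2)-(n-s^0)w(t_*),\\
\int_{\rho_*}^1\{qa(t_*)+(p-s^0)b_u(0,t_*)\}\,du=qa(t_*)w(t_*).
\end{gather*}
Positivity of the expression for $\sigma^2/\nu_*^2$ is the condition of \citet{DT} for noiseless recovery with an $n\times N$ matrix. Let $\varsigma_*$ be the value of $\varsigma$ at $\rho_*$, and put
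\[
\beta_*=\nu_*\varsigma_*\big(\sqrt{2\log p}+\sqrt{2\log s^0}\big).
\]

\begin{theorem}\label{thm:sign}
Assume A), B), $s^0\le p/2$ and $\sigma^2/\nu_*^2\ge\kappa n$. Fix $\varepsilon\in(0,1)$.
\begin{enumerate}[(a)]
\item If $\abs{\beta^0_j}\ge(1+\varepsilon)\beta_*$ on $S^0$, then with probability tending to one Lasso-Zero recovers $\sign(\beta^0)$ for some threshold. Under C), the threshold~(\ref{new}) does so with probability at least $1-\alpha-o(1)$, and so does~(\ref{qut}) if $L=0$.
\item If the nonzero coefficients have a common absolute value at most $(1-\varepsilon)\beta_*$, then with probability tending to one no threshold recovers $\sign(\beta^0)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sign}. For an orthogonal design with columns of norm $\sqrt n$, the optimal boundary has $\sigma/\sqrt n$ in place of $\nu_*\varsigma_*$ \citep{BNST}. So the ratio $\Pi=n\nu_*^2\varsigma_*^2/\sigma^2$ is the price paid in squared signal strength.

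\begin{corollary}
Assume A), B) and $s^0\log(N/n)=o(n)$. Then
\[
1+\frac2{M+1}\,\frac{w(t_0)}{1-w(t_0)}-o(1)\le\Pi\le\frac1{1-w(t_0)}+o(1).
\]
In particular, $\Pi\to1$ if and only if $N/n\to\infty$.
\end{corollary}

\begin{proof}
Since $a(t)\le e^{-t^2/2}$, we have $s^0(1+t_*^2)=o(n)$. Also $t_*-t_0\to0$. Thus $\sigma^2/\nu_*^2=n\{1-w(t_0)+o(1)\}$, and the bounds follow from $1-w(t_*)\le\rho_*\le1$.
\end{proof}

Both bounds decrease as straw is added, and they coincide for $M=1$. For $p=2n$, evaluating the equations gives $\Pi\approx2.5$ without straw, $1.9$ for $(q,M)=(n,1)$ and $1.4$ for $(q,M)=(n,31)$. The gain is unbounded as $p/n$ approaches one. Under linear sparsity too much straw is harmful, because $\nu_*$ diverges when the extended matrix reaches the Donoho--Tanner boundary.

\section{Discussion}\label{sec:disc}

Straw plays two roles. It reduces the noise that interpolation adds to each coefficient, and $N\gg n$ is enough to remove this noise for sparse signals. It also calibrates the threshold, and for family-wise control that takes far more of it, unless~(\ref{new}) is used.

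The transitions in Theorem~\ref{thm:qut} are driven by $\log n$ and emerge slowly, so they do not contradict the simulations of \citet{DS}. As an indication, for $n=q=100$, $p=200$, $M=31$ and $\alpha=0.05$, the derivatives in $t$ of the two terms of the effective level~(\ref{level}) are $1$ and about $-0.95$. They nearly cancel.

Our results do not cover correlated designs or empirically standardized columns. We took $M$ odd so that the median commutes with soft thresholding. The threshold~(\ref{new}) is proved valid only under these conditions.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $a_j=a(\mu_j,t)$, $\Sigma_\mu=\sum_j\min(\mu_j^2,t^2)$ and $\delta=\log\{a(t_0)/a(t)\}$. By~(\ref{E1}),
\begin{equation}\label{delta}
n(1-e^{-\delta})=\sum_j\{a_j-a(t)\}.
\end{equation}
For $h_j=\eta_t(\mu_j+Z)-\mu_j=Z-c_t(\mu_j+Z)$ we have
\begin{equation}\label{risk}
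2a_j-1+t^2a_j\le\E h_j^2\le\min\{1+t^2,\ \mu_j^2+a(t)w(t)\}.
\end{equation}
The lower bound follows from Stein's identity, and the upper bound is from \citet{DJ}. Mills' ratio gives $\abs{\partial_t\log a(\mu,t)}\le2(1+t)$.

\begin{lemma}\label{lem:scalar}
Under B), the following hold.
\begin{enumerate}[(i)]
\item $c\le t_0\le t\le t_0+C/t^3$, $\ \Sigma_\mu\le Cn$ and $\delta\le C/t^2$. If $t\to\infty$, then $\Sigma_\mu\le\{1+o(1)\}(n-\omega^2)$ and $t^2\delta\le\{1+o(1)\}\Sigma_\mu/n$.
\item $f'(r)\le-cn(1-\abs r)$, and hence $\abs{r-\rho}^2\le C\abs{f(r)}/n$.
\item $\omega^2\ge cn/(1+\norm{\beta^0}_2^2/\sigma^2)$, $\ \rho\ge c$ and $t\le(1-c)\varsigma\sqrt{2\log p}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) As $a_j\ge a(t)$, we have $t\ge t_0\ge c$. On $[0,\infty)$ the map $\mu\mapsto\E c_t(\mu+Z)$ has derivative $1-a(\mu,t)$, so it is increasing and concave. Its value at $\mu=t$ is at least $ct$ and at least $t-1$. Since $\E h_j^2\ge\{\E c_t(\mu_j+Z)\}^2$, equation~(\ref{E2}) gives both bounds on $\Sigma_\mu$. As $t\to\infty$, uniformly in $\mu$,
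\[
a(\mu,t)-a(t)\le\{1+o(1)\}\min(\mu^2,t^2)/t^2 .
\]
This is trivial for $\abs\mu\ge t-\sqrt t$ and follows from Taylor's formula otherwise. With~(\ref{delta}) it gives the bounds on $\delta$, the case of bounded $t$ being trivial. Finally $\delta\ge\int_{t_0}^tu\,du\ge t(t-t_0)/2$.

(ii) Functions of $Z_1$ and $Z_2$ have correlation at most $\abs r$. Thus $b_r(\mu_j,t)\ge(1-\abs r)a_j(1-a_j)$, and $-f'(r)\ge(1-\abs r)\sum_{j\le N}a_j(1-a_j)$. By~(\ref{risk}), there is $c'>0$ such that $a_j\ge1-c'$ implies $\E h_j^2\ge1+t^2/2$. There are at most $n/(1+t^2/2)$ such indices. By~(\ref{E1}) the other $a_j$ sum to at least $cn$, which proves the claim.

(iii) By~(\ref{E2}) and~(\ref{risk}), $n\le\omega^2(1+\norm{\beta^0}_2^2/\sigma^2)+nw(t_0)$. For the rest, use $\varsigma^2\ge\rho\ge1-w(t)$ and $t_0^2\le2\log(N/n)\le(2-\kappa)\log p+2$.
\end{proof}

We use two Gaussian inequalities. The first is Gordon's, in the form of \citet[Theorem~3]{TOH}. For a standard Gaussian matrix $B$, independent standard Gaussian vectors $g,z$, a continuous function $\psi$, and $u,v$ ranging over compact sets,
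\[
\p\big(\min_u\max_v\,v^TBu+\psi(u,v)<x\big)\le2\,\p\big(\min_u\max_v\,\norm u_2g^Tv-\norm v_2z^Tu+\psi(u,v)\le x\big).
\]
Changing signs gives the same comparison for the upper tail of $\max_v\min_u$. The second is from \citet{Pisier}: for a locally Lipschitz function $F$ of a standard Gaussian vector and $k\ge2$,
\begin{equation}\label{pisier}
\norm{F-\E F}_{L^k}\le C\sqrt k\,\big\lVert\norm{\nabla F}_2\big\rVert_{L^k}.
\end{equation}

From now on divide $y$ by $\nu$, which leaves the dual solutions unchanged. Each of the $M$ problems has an $n\times N$ standard Gaussian matrix $A$ and response $y=A\mu+e$, where $e\sim N_n(0,\omega^2I)$. An event is \emph{very likely} if it fails with probability at most $\exp(-n^c)$. We write $\xi\approx\xi'$ if $\abs{\xi-\xi'}\le n^{-c}$ is very likely, and $\Ot$ hides powers of $\log n$. Note that $t$ and $n/\omega^2$ are $\Ot(1)$.

Let $\mathcal K=\{v:\norm{A^Tv}_\infty\le1\}$. The smallest singular value of $A$ is very likely at least $c\sqrt N$ \citep{RV}, and then $\norm v_2\le C$ on $\mathcal K$. Call $v\in\mathcal K$ \emph{almost optimal} if $y^Tv\ge\max_{v'\in\mathcal K}y^Tv'-n^{0.6}$.

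\begin{lemma}\label{lem:global}
Let $\mathcal V=\{\omega^2+\sum_j\mu_j\E c_t(\mu_j+Z)\}/t$. Very likely, $\max_{\mathcal K}y^Tv=\mathcal V+\Ot(n^{0.7})$. Uniformly over almost optimal $v$ and $v'$,
\[
t\norm v_2\approx1,\qquad t\,e^Tv/\omega^2\approx1,\qquad\norm{v-v'}_2\approx0 .
\]
This remains true if a bounded number of columns is deleted and $\omega^2$ is changed by $\Ot(1)$.
\end{lemma}

\begin{proof}
We use~(\ref{E1}) and~(\ref{E2}) only up to errors $\Ot(1)$, which accounts for the last sentence. Let $g\in\R^n$, $z\in\R^N$ and $z_0\in\R$ be independent and standard Gaussian. For $r\ge0$ define the concave function
\[
U(r)=\min_h\big\{\norm{\mu+h}_1+r(\norm h_2^2/2-z^Th)\big\}+r\big\{(\norm g_2^2+\omega^2)/2-\omega z_0\big\}.
\]
The minimizer is $h_r=\eta_{1/r}(\mu+z)-\mu$. With $c_*=c_t(\mu+z)$, the minimum at $r=1/t$ equals $(\mu^Tc_*-\norm{h_{1/t}}_2^2/2)/t$. Put $\bar U=\E U$. Differentiating, and using Stein's identity with~(\ref{E1}) and~(\ref{E2}), we get
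\[
\bar U(1/t)=\mathcal V+\Ot(1),\qquad\bar U'(1/t)=\Ot(1),\qquad\bar U''(r)=-r^{-3}\sum_ja(\mu_j,1/r).
\]
Let $r_\pm=1/t\pm n^{-0.15}$. On $[r_-,r_+]$ the last sum is $n+o(n)$. There we also have $\E\norm{h_r}_2^2\le Cn$, because $h_r-h_{1/t}$ has entries $o(1)$ that vanish unless $\abs{\mu_j+z_j}>1/r_+$. Now $\nabla_zU=-rh_r$, and $\norm{h_r}_2$ is $1$-Lipschitz in $z$. By~(\ref{pisier}), very likely $U=\bar U+O(n^{0.6})$ at the three points $r_-,1/t,r_+$. Concavity then gives
\[
U\le\mathcal V-cn^{0.7}\ \text{ outside }(r_-,r_+),\qquad U\le\mathcal V+\Ot(n^{0.7})\ \text{ on }[r_-,r_+].
\]

For $v\in\mathcal K$, $\vartheta>0$ and any $h$,
\[
(A\mu+\vartheta e)^Tv\le\norm{\mu+h}_1+v^T(\vartheta e-Ah).
\]
The last term is $v^TBu$ with $B=(e/\omega\mid-A)$ and $u=(\vartheta\omega,h)$. At $\norm v_2=r$ and $h=h_r$, the comparison process is at most $U(r)+r\omega^2(\vartheta^2-1)/2-r(\vartheta-1)\omega z_0$, since $2\norm u_2\norm g_2\le\norm u_2^2+\norm g_2^2$. Apply Gordon's inequality with $h$ in the ball of radius $\norm\mu_2+N$, which very likely contains every $h_r$. Very likely, for all $v\in\mathcal K$ and $\vartheta\in\{1,1\pm n^{-0.15}\}$,
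\begin{align}
y^Tv&\le\mathcal V-cn^{0.7}&&\text{if }\norm v_2\notin(r_-,r_+),\label{out}\\
y^Tv+(\vartheta-1)(e^Tv-\omega^2/t)&\le\mathcal V+\Ot(n^{0.7})&&\text{if }\norm v_2\in[r_-,r_+].\label{in}
\end{align}

For a lower bound, linear programming duality gives
\[
\max_{\mathcal K}y^Tv=\min_{Ah=e}\norm{\mu+h}_1\ge\inf_h\max_{\norm v_2=1/t}\{\norm{\mu+h}_1+v^T(e-Ah)\}.
\]
After maximizing over $v$, the comparison process is $\norm{\mu+h}_1+(\norm g_2\norm u_2-z^Th-\omega z_0)/t$, with $u=(\omega,h)$. Very likely $d^2:=\norm g_2^2-\norm{h_{1/t}}_2^2=\omega^2+O(n^{0.6})$. Use
\[
\norm{\mu+h}_1\ge c_*^T(\mu+h)/t,\qquad\norm g_2\norm u_2\ge h_{1/t}^Th+\omega d,\qquad c_*+h_{1/t}=z .
\]
For every $h$ the process is then at least $(\mu^Tc_*+\omega d-\omega z_0)/t$, which very likely equals $U(1/t)+O(n^{0.6})$. Gordon's inequality on increasing balls shows that very likely $\max_{\mathcal K}y^Tv\ge\mathcal V-Cn^{0.6}$.

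Together with~(\ref{out}) and~(\ref{in}), this proves the claims on the maximum, on $\norm v_2$ and on $e^Tv$. The midpoint of $v$ and $v'$ is almost optimal too, so the parallelogram law gives $\norm{v-v'}_2\approx0$.
\end{proof}

Now delete a bounded set $J$ of columns, together with their contribution to $y$. For the reduced problem, let $\mathcal F(e')=\max_{\mathcal K}(A\mu+e')^Tv$. This is convex in $e'$, and almost everywhere its gradient is the maximizer $v(e')$.

\begin{lemma}\label{lem:quad}
Let $g\sim N_n(0,I)$ be independent of the reduced problem, and $Z=g^Tv(e)/\norm{v(e)}_2$. For each $0<d\le\log^2n$, with constants independent of $d$,
\[
t\{\mathcal F(e+dg)-\mathcal F(e)\}\approx dZ+d^2/2 .
\]
\end{lemma}

\begin{proof}
Condition on the event that $\norm v_2\le C$ on $\mathcal K$, which depends only on $A$. All variables below then have $L^n$-norms polynomial in $n$. By H\"older's inequality, $\xi\approx0$ therefore implies $\norm\xi_{L^k}\le n^{-c}$ for $k\le n^c$. We must show that $\Xi\approx Z$, where
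\[
\Xi=\frac td\{\mathcal F(e+dg)-\mathcal F(e)\}-\frac d2=\frac1d\int_0^d\{t\,g^Tv(e+ug)-u\}\,du .
\]

First, put $e_u=e+ug$ and $\omega_u^2=\omega^2+u^2$. Then $g=ue_u/\omega_u^2+(\omega/\omega_u)g'$, with $g'$ standard Gaussian and independent of $(A,e_u)$. The integrand equals
\[
u\{t\,e_u^Tv(e_u)/\omega_u^2-1\}+(\omega/\omega_u)\,t\norm{v(e_u)}_2\,Z',
\]
where $Z'$ is standard normal. By Lemma~\ref{lem:global} this is $\approx Z'$. Minkowski's inequality gives $\norm\Xi_{L^k}\le\norm Z_{L^k}+n^{-c}$ for $k\le n^c$.

Second, the gradient in $g$ of $\Xi-tg^Tv(e)$ is $t\{v(e+dg)-v(e)\}$. Very likely $d\norm g_2=o(n^{0.6})$, so $v(e+dg)$ is almost optimal for the noise $e$, and the norm of this gradient is $\approx0$. Apply~(\ref{pisier}) given $(A,e)$, and use $tg^Tv(e)\approx Z$. With $\zeta=\E(\Xi\mid A,e)$, we get $\norm{\Xi-Z-\zeta}_{L^k}\le n^{-c}$ for $k\le n^c$.

The two steps show that $\E(Z+\zeta)^k\le C\,\E Z^k$ for an even $k$ of order $n^c$. Since $Z$ is independent of $\zeta$, all terms in the binomial expansion of the left side are nonnegative. For $4l\le k$,
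\[
C\ge\binom k{2l}\frac{\E Z^{k-2l}}{\E Z^k}\,\E\zeta^{2l}=\frac{k(k-2)\cdots(k-2l+2)}{(2l)!}\,\E\zeta^{2l}\ge\frac{(k/2)^l}{(2l)^{2l}}\,\E\zeta^{2l}.
\]
Taking $l=\lfloor k^{1/4}\rfloor$ gives $\norm\zeta_{L^{2l}}\le Ck^{-1/4}$. Markov's inequality yields $\zeta\approx0$, and so $\Xi\approx Z$.
\end{proof}

Let $\hat\theta$ and $\hat v$ be the primal and dual solutions of the full problem, and $\tilde\theta_j=\hat\theta_j+tA_j^T\hat v$. The optimality conditions read
\begin{equation}\label{kkt}
\hat\theta_j=\eta_t(\tilde\theta_j),\qquad tA_j^T\hat v=c_t(\tilde\theta_j).
\end{equation}
Let $u_J=v(e)/\norm{v(e)}_2$. It is independent of the columns in $J$.

\begin{lemma}\label{lem:loo}
Except with probability $O(n^{-D})$ for every $D$,
\[
\norm{t\hat v-u_J}_2\le n^{-c}\qquad\text{and}\qquad\abs{\tilde\theta_j-\mu_j-A_j^Tu_J}\le n^{-c}\quad(j\in J).
\]
The exponent $c$ does not depend on the fixed size of $J$.
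\end{lemma}

\begin{proof}
Put $Z_J=A_J^Tu_J\sim N(0,I)$. For fixed $h\in\R^J$, the vector $-A_Jh$ is $\norm h_2$ times a standard Gaussian vector. Apply Lemma~\ref{lem:quad} on a grid of mesh $n^{-2}$. Both sides of the next relation are very likely $n$-Lipschitz, so uniformly on the ball $\norm h_2\le\log^2n$,
\begin{equation}\label{quad}
t\{\mathcal F(e-A_Jh)-\mathcal F(e)\}\approx-Z_J^Th+\norm h_2^2/2 .
\end{equation}
The vector $\hat h=\hat\theta_J-\mu_J$ minimizes the convex function $\norm{\mu_J+h}_1+\mathcal F(e-A_Jh)$. If $\norm{Z_J}_2\le\log n$, then by~(\ref{quad}) this function is larger on the sphere of radius $\frac12\log^2n$ than at $0$. So $\hat h$ lies inside that sphere.

By complementary slackness, $\hat v$ is a maximizer of the reduced problem with noise $e-A_J\hat h$. It is therefore almost optimal for the noise $e$, and Lemma~\ref{lem:global} gives the first claim. Also, $-tA_J^T\hat v$ is a subgradient at $\hat h$ of the left side of~(\ref{quad}). If a convex function is within $\varepsilon$ of this quadratic on the ball, its subgradients at $\hat h$ are within $C\sqrt\varepsilon$ of the quadratic's gradient. Thus $tA_J^T\hat v=Z_J-\hat h+O(n^{-c})$, which is the second claim.
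\end{proof}

We now consider the $M$ problems together, and let $J$ be a bounded set of columns taken from $X$ and from any of the dictionaries. Put $Z_j^{(k)}=A_j^Tu_J^{(k)}$. Given the noise and the columns outside $J$, the vectors $Z_j=(Z_j^{(k)})_{k\le M}$, $j\in J$, are i.i.d.~$N(0,\Gamma_J)$, where $\Gamma_J$ is the Gram matrix of the $u_J^{(k)}$. By Lemma~\ref{lem:loo}, $\Gamma_J$ is within $n^{-c}$ of the matrix $\hat\Gamma$ of cosines between the $\hat v^{(k)}$.

\begin{lemma}\label{lem:overlap}
With probability $1-O(n^{-c})$,
\[
f(\hat\Gamma_{12})=t\,y^T(\hat v^{(2)}-\hat v^{(1)})+O(n^{1-c}).
\]
This remains true if the first problem has an independent noise vector, $y$ being the response of the second.
\end{lemma}

\begin{proof}
The main term on the right is $\sum_j\xi_j$, where $\xi_j=tA_j^T(\hat v^{(2)}-\hat v^{(1)})\hat\theta_j^{(2)}$ and $j$ runs over the columns of the second problem. Define
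\[
\psi_j(z_1,z_2)=\begin{cases}\{c_t(\mu_j+z_2)-c_t(\mu_j+z_1)\}\,\eta_t(\mu_j+z_2),&j\le p,\\ \{c_t(z_2)-z_1\}\,\eta_t(z_2),&j>p.\end{cases}
\]
Let $f_j(r)$ be the mean of $\psi_j$ at a standard normal pair with correlation $r$. Gaussian integration by parts gives $f_j'(r)=-b_r(\mu_j,t)$ and $f_j(1)=0$ for $j\le p$. For $j>p$ it gives $f_j'(r)=-a(t)$ and $f_j(1)=-a(t)w(t)$. Hence $\sum_jf_j=f$ and $\abs{f_j}+\abs{f_j'}\le4a_j$.

The function $\psi_j$ vanishes unless $\abs{\mu_j+z_2}>t$. Whatever $\mu_j$ is, it is bounded by $C(t+\norm z_2)^2$, and it is $\Ot(1)$-Lipschitz on $\norm z_\infty\le2\log n$. Let $\mathcal G$ be the event that, for all $\abs J\le2$, the conclusions of Lemma~\ref{lem:loo} hold, all $\abs{Z_j^{(k)}}\le\log n$, and $\abs{tA_j^T\hat v^{(1)}-Z_j^{(1)}}\le n^{-c}$ for $j\in J$ with $j>p$. Such columns are independent of the first problem, so $\p(\mathcal G^c)=O(n^{-D})$. On $\mathcal G$, for $j\in J$, (\ref{kkt}) gives
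\[
\xi_j-f_j(\hat\Gamma_{12})=\psi_j(Z_j^{(1)},Z_j^{(2)})-f_j\{(\Gamma_J)_{12}\}+\Ot(n^{-c})\big(a_j+\mathbf 1\{\abs{\mu_j+Z_j^{(2)}}>t-n^{-c}\}\big).
\]
The indicator has mean at most $2a_j$. For $J=\{i,j\}$, the leading terms for $i$ and $j$ are conditionally independent and centered. So the product of the two left sides, restricted to $\mathcal G$, has mean $\Ot(n^{-c})a_ia_j+O(n^{-D})$. The squares have mean $\Ot(a_j)$. As $\sum_ja_j=n$, Chebyshev's inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The claim on $\hat t$ is in Lemma~\ref{lem:global}. By the same lemma, the optimal values $y^T\hat v^{(k)}$ agree up to $\Ot(n^{0.7})$. Let $\Gamma$ be the equicorrelation matrix with parameter $\rho$. Lemmas~\ref{lem:overlap} and~\ref{lem:scalar}(ii) give $\norm{\hat\Gamma-\Gamma}\le\varepsilon_n$ with probability $1-O(n^{-c})$, where $\varepsilon_n$ is a negative power of $n$. This proves the claim on $\hat\rho$.

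Take $\varepsilon_n$ larger than the bound on $\norm{\hat\Gamma-\Gamma_J}$, and let $\mathcal E=\{\norm{\hat\Gamma-\Gamma}\le3\varepsilon_n\}$. Up to events of probability $O(n^{-D})$,
\[
\{\norm{\Gamma_J-\Gamma}\le2\varepsilon_n\}\subset\mathcal E\subset\{\norm{\Gamma_J-\Gamma}\le4\varepsilon_n\}.
\]
The outer two events have probability $1-O(n^{-c})$ and are independent of the columns in $J$.

Let $W_j$ be the median of the $\tilde\theta_j^{(k)}-\mu_j$. As $M$ is odd, (\ref{kkt}) gives the stated formula for $\bmed_j$. Take $J=\{j_1,\dots,j_\ell\}$ and write $Z_j=\Gamma_J^{1/2}g_j$, where the $g_j$ are i.i.d.~standard Gaussian and independent of $\Gamma_J$. The medians of the vectors $\Gamma^{1/2}g_j$ are i.i.d.~copies of $W$. Since $\norm{\Gamma_J^{1/2}-\Gamma^{1/2}}\le\norm{\Gamma_J-\Gamma}^{1/2}$, Lemma~\ref{lem:loo} shows that on the largest event above they are within $n^{-c}$ of the $W_j$, except with probability $O(n^{-D})$. Now $W$ is the sum of an $N(0,\rho)$ variable and an independent one, and $\rho\ge c$. So moving the endpoint of a half-line by $n^{-c}$ multiplies its probability by $1+\Ot(n^{-c})$, up to an error $O(n^{-D})$. This proves~(\ref{product}).

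The same argument applies to the columns of each dictionary, with $Z$ in place of $W$. Under C), $qa(t)\ge cn^\kappa$. By Chebyshev's inequality, for each $0\le b\le2m(t)$, the number of straw coefficients above $\nu b$ is $Mq\bar\Phi(t+b)\{1+O_\p(n^{-c})\}$ in the original units, and so is the number below $-\nu b$. Use this with $b\in\{0,\varepsilon,m(t)\pm\varepsilon\}$, where $\varepsilon=n^{-c/2}$. With probability tending to one, the nonzero coefficients have median within $\nu\varepsilon$ of $0$, and median absolute value within $\nu\varepsilon$ of $\nu m(t)$. As $m(t)\ge c/t$, the claim on $s(y)$ follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:qut}}\label{app:qut}

We argue along arbitrary sequences of signals, and pass to subsequences when convenient.

\begin{lemma}\label{lem:tail}
Let $c\le\rho\le\rho'\le1$ and $x>0$.
\begin{enumerate}[(i)]
\item $x-M/x\le-\partial_x\log\Psi_\rho(x)\le(x+1)/\rho$.
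\item $\log\Psi_\rho(x)\sim-x^2/(2\varsigma^2)$ as $x\to\infty$, uniformly in $\rho$.
\item $\Psi_\rho(x)\le\Psi_{\rho'}(x)\le\Psi_\rho(x\sqrt{\rho/\rho'})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $W=\sqrt\rho\,Z+\sqrt{1-\rho}\,Y$, where $Y$ is the median of $M$ further independent standard normal variables. Then $2\Psi_\rho(x)=\p(\abs{Z+\sqrt{1/\rho-1}\,Y}>x/\sqrt\rho)$. Since $a(\mu,t)$ increases with $\abs\mu$, this gives the second inequality in (iii), and also $\Psi_\rho(x)\ge\bar\Phi(x/\sqrt\rho)$.

The function $\phi\circ\bar\Phi^{-1}$ is concave. By Jensen's inequality, the density of $W$ at $x$ is at most $\phi(y)/\sqrt\rho$, where $y=\bar\Phi^{-1}(\Psi_\rho(x))\le x/\sqrt\rho$. As $\phi(y)\le(y+1)\bar\Phi(y)$, the upper bound in (i) follows. In polar coordinates, $W$ is the product of a $\chi_{M+1}$ variable and an independent variable in $[-1,1]$. The $\chi_{M+1}$ density is log-concave, so its hazard rate at $y$ is at least $y-M/y$. This gives the lower bound.

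Put $k=(M+1)/2$. If $W>x$, some $k$ of the $M$ variables have mean above $x$, and each such mean has variance $\varsigma^2$. Conversely, $W>x$ if one such mean exceeds $x+1$ and the residuals, which are independent of it, exceed $-1$. This proves (ii).

For the first inequality in (iii), let $M\ge3$. By the identity of \citet{Plackett}, $\partial_\rho\Psi_\rho(x)$ is a positive multiple of $\p(T=k-2)-\p(T=k-1)$. Here we condition on two variables being equal to $x$, and $T$ counts the others that exceed $x$. Given the common part $\sqrt\rho Z$, let $\pi$ be their exceedance probability. The difference is then proportional to $\{\pi(1-\pi)\}^{k-2}(1-2\pi)$. This is an odd function of $\sqrt\rho Z-x$, positive on the negative axis. The conditional law of $\sqrt\rho Z$ is Gaussian with mean $2\rho x/(1+\rho)\le x$, so the derivative is nonnegative.
\end{proof}

\begin{lemma}\label{lem:rates}
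Under the assumptions of Theorem~\ref{thm:main}, suppose that $\tau=\nu\{x-t+o_\p(1/x)\}$, where $x\asymp\sqrt{\log n}$ is deterministic and $x\ge t+1$. Put $\pi_j=\p(\abs{\mu_j+W}>x)$, $\Lambda=\sum_{j\le p}\pi_j$ and $\Lambda_0=2(p-s^0)\Psi_\rho(x)$. Then
\[
\FWER=1-e^{-\Lambda_0}+o(1),\qquad\frac{\Lambda_0}{1+\Lambda}-o(1)\le\FDR\le\frac{2\Lambda_0}\Lambda+o(1).
\]
\end{lemma}

\begin{proof}
First let $\tau=\nu(x-t)$, so that $j$ is selected when $\abs{\mu_j+W_j}>x$. By~(\ref{product}), the joint factorial moments on $\mathcal E$ of the numbers of true and false discoveries are those of a model with independent $W_j$, up to a factor $1+o(1)$ and a term $o(1)$. Counts with bounded means thus have the same limit laws in both models, by the method of moments. A count with diverging mean is equivalent to its mean in both, by Chebyshev's inequality. So the two models have the same FWER and FDR up to $o(1)$.

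In the independent model the formula for the FWER is clear. Also $\FDR=\Lambda_0\E(1+T)^{-1}$, where $T$ counts the selections other than a given null index. Since $\Lambda\ge p\Psi_\rho(x)$, we have $\Lambda/2\le\E T\le\Lambda$. The bounds follow from
\[
\frac1{1+\E T}\le\E\frac1{1+T}=\int_0^1\E u^T\,du\le\int_0^1e^{-(1-u)\E T}du\le\frac1{\E T}.
\]

In general, with probability tending to one the level lies between two deterministic values $x\pm o(1/x)$. Such a shift multiplies each $\pi_j$ by $1+o(1)$. This follows from Lemma~\ref{lem:tail}(i) if $\abs{\mu_j}\le x$, and from $\pi_j\ge1/2$ otherwise. The FWER follows by monotonicity. The selected sets differ in $o_\p(1+\Lambda)$ indices, which changes the FDR by $o(1)$.
\end{proof}

Recall that $\lambda=-\log(1-\alpha)$, and define $x_0$ by $2p\Psi_{\rho_0}(x_0)=\lambda$. By Lemmas~\ref{lem:scalar} and~\ref{lem:tail}, both $x_0$ and $x_0-t_0$ are of order $\sqrt{\log n}$.

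\begin{lemma}\label{lem:level}
Under C), the pivotal QUT satisfies the hypothesis of Lemma~\ref{lem:rates} with
\begin{equation}\label{level}
x=t+(x_0-t_0)\,m(t)/m(t_0).
\end{equation}
\end{lemma}

\begin{proof}
Run Lasso-Zero twice under $\beta^0=0$, with the same $X$ but independent noise and dictionaries. Apply Lemma~\ref{lem:overlap} to one problem from each run. Here $ty^T\hat v^{(2)}=\omega^2+\Ot(n^{0.7})$, and $y^T\hat v^{(1)}=O(n^{0.6})$ by independence. Moreover $f(0)=N\E\,c_t(Z)\eta_t(Z)=n\{1-w(t_0)\}=\omega^2$. By the bound on $f'$, the cosines between the two runs are $O(n^{-c})$. The proof of~(\ref{product}) therefore applies to all $2p$ variables of the two runs.

Fix $\varepsilon>0$ and let $x'=x_0\pm\varepsilon/x_0$. As in Lemma~\ref{lem:rates}, the event $\max_j\abs{W_j}\le x'$ has probability $\exp\{-2p\Psi_{\rho_0}(x')\}+o(1)$. The probability that it occurs in both runs is the square of this, up to $o(1)$. So its conditional probability given $X$ has vanishing variance. By Lemma~\ref{lem:tail}(i) and the estimate of $s(y)$,
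\[
F_P^{-1}(1-\alpha)=\{x_0-t_0+o_\p(1/x_0)\}/m(t_0).
\]
Multiply by $s(y)=\nu m(t)\{1+O_\p(n^{-c})\}$, and note that $m(t)\asymp m(t_0)$ by Lemma~\ref{lem:scalar}(i).
\end{proof}

It remains to control the effect of the signal on $\rho$. Since $N\ge4n$, we have $t\ge t_0\ge1.15$ and $w(t_0)<1/2$, so $\rho,\rho_0>1/2$. Put
\[
e_j=\cosh\{2t\min(\abs{\mu_j},2t)\}-1,\qquad\bar e=N^{-1}\sum_{j\le p}e_j .
\]

\begin{lemma}\label{lem:rho}
(i) If $\norm\mu_\infty\le t$, then $\rho\ge\rho_0$. (ii) $\delta\le C\bar e$ and $\rho-\rho_0\le C\bar e/t^2$. (iii) $\abs{\rho-\rho_0}\le Ct^{-5}$.
\end{lemma}

\begin{proof}
Plackett's identity gives
\[
b_r(\mu,t)=\int_r^1\frac{k_u(\mu,t)\,du}{\pi\sqrt{1-u^2}},\qquad a(t)=\int_{-1}^1\frac{e^{-t^2/(1+u)}du}{\pi\sqrt{1-u^2}},
\]
where
\[
k_u(\mu,t)=e^{-\mu^2/(1+u)}\Big\{e^{-t^2/(1+u)}\cosh\frac{2t\mu}{1+u}-e^{-t^2/(1-u)}\Big\}.
\]

(i) For $y>0$, $y^{-1}\log\cosh y$ increases and $y^{-2}\log\cosh y$ decreases. Also $\log\cosh(t^2)\ge t^2/2$ for $t\ge1.15$. Hence $\log\cosh\{2t\mu/(1+u)\}\ge\mu^2/(1+u)$ for $\abs\mu\le t$ and $0\le u\le1$, which gives $b_r(\mu,t)\ge b_r(0,t)$ for $r\ge0$. Next, $b_r(0,t)/a(t)$ is the mean of the nondecreasing function $\mathbf 1\{u>r\}-\mathbf 1\{u<-r\}$ under the density proportional to the integrand of $a(t)$. That density has a monotone likelihood ratio in $t$, so this mean increases with $t$. Now divide $f(\rho)=0$ by $a(t)$. The integrand is at least its null value and $w(t)\le w(t_0)$, so $\rho\ge\rho_0$.

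For the other parts, let $I(r)$ be the integrand in~(\ref{E3}), $I_0(r)$ its null version, and $H(y)=\int_{1-y}^1I_0(r)\,dr$. As $I_0$ decreases on $[0,1]$, $H(y)/y$ increases. Therefore
\begin{equation}\label{between}
\frac{1-\rho}{1-\rho_0}\quad\text{lies between}\quad1\quad\text{and}\quad\frac{H(1-\rho)}{H(1-\rho_0)} .
\end{equation}
Note also that $qa(t)+pb_r(0,t)\ge Nb_r(0,t)$ and $1-\rho_0\le C/t^2$.

(ii) We have $a(\mu,t)-a(t)\le2\phi(t)\int_0^{\abs\mu}\sinh(tu)\,du$. Using $a_j\le1$ instead when $\abs{\mu_j}>2t$, we get $a_j\le a(t)(1+Ce_j)$. Summing gives $e^\delta\le1+C\bar e$.

For $u\ge1/2$, the second term of $k_u(0,t)$ is at most half the first. Thus $k_u(\mu_j,t)\le(1+2e_j)k_u(0,t)$; when $\abs{\mu_j}>2t$, use $k_u(\mu_j,t)\le e^{-t^2/(1+u)}$. Moreover $k_u(0,t)$ decreases in $t\ge1$, because $\log\frac{1+u}{1-u}\le\frac{2u}{1-u^2}$. So $I\le(1+2\bar e)I_0$ on $[1/2,1]$. The logarithmic derivative of $a(t)w(t)$ is $O(t)$, so $a(t)w(t)\ge e^{-C\delta}a(t_0)w(t_0)$. Hence $H(1-\rho)\ge e^{-C\bar e}H(1-\rho_0)$, and~(\ref{between}) gives the claim.

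(iii) We may assume that $t$ is large, and consider only $u\ge r\ge1-2/t_0^2$. Then $k_u(\cdot,t)$ is even, takes values in $[0,1]$, and has second derivative $O(t^{-2})$ on $[-t/2,t/2]$. Thus
\[
\sum_j\abs{b_r(\mu_j,t)-b_r(0,t)}\le C\sqrt{1-r}\,\Sigma_\mu/t^2\le Cn\sqrt{1-r}/t^2 .
\]
On the other hand, $Nb_r(0,t)\ge cNe^{-t^2/2}\sqrt{1-r}\ge cnt\sqrt{1-r}$. Each of $a(t)$, $a(t)w(t)$ and $k_u(0,t)$ has logarithmic derivative $-t+O(1/t)$. Since $t-t_0=O(t^{-3})$, each is multiplied by $e^{-\delta}\{1+O(t^{-4})\}$ between $t_0$ and $t$. It follows that $I=e^{-\delta}\{1+O(t^{-3})\}I_0$ and $H(1-\rho)/H(1-\rho_0)=1+O(t^{-3})$. Apply~(\ref{between}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qut}]
Signals in $\mathcal B$ satisfy~(\ref{adm}) by Lemma~\ref{lem:scalar}(iii). With $x$ as in~(\ref{level}), put
\[
\Delta=\log\{\Psi_\rho(x)/\Psi_{\rho_0}(x_0)\},\qquad\text{so that}\qquad\Lambda_0=\lambda(1-s^0/p)e^\Delta .
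\]
Let $\chi=\phi/\bar\Phi$. On $[1,\infty)$ we have $\chi(t)\asymp t$ and $\chi'(t)\asymp1$, and both ratios tend to one as $t\to\infty$. Differentiating $\bar\Phi(t+m)=\bar\Phi(t)/2$ gives $m'=\chi(t)/\chi(t+m)-1$, so $-m'/m\asymp1/t$ in the same sense. Also $\delta=\int_{t_0}^t\chi$. Hence
\begin{equation}\label{shift}
x_0-x=C_1(x_0-t_0)\delta/t^2-C_2\delta/t,
\end{equation}
where $C_1,C_2\in[c,C]$ tend to one if $t\to\infty$.

To construct signals, we choose $\mu$, solve~(\ref{E1}) for $t$, define $\omega$ by~(\ref{E2}), and set $\beta^0_j=\sigma\mu_j/\omega$. By~(\ref{risk}),
\[
\omega^2+\norm\mu_2^2\ge n\{1-w(t_0)\}\ge n/2 .
\]
So $\omega$ is well defined and $\beta^0\in\mathcal B$ as soon as $\norm\mu_2^2\le R^2n\{1-w(t_0)\}$.

\emph{Part (a), $L<\infty$.} Here $t\to\infty$, $\rho_0\to1$, $x_0^2\sim2\log p$ and $t^2\sim2\log(N/n)$. As $n\le p\le N$, we get $x_0^2/t^4\to L$. By Lemmas~\ref{lem:rho}(iii) and~\ref{lem:tail}, replacing $\rho$ by $\rho_0$ changes $\Delta$ by $O(x_0^2/t^5)=o(1)$. Since $x_0\delta/t=O(x_0/t^3)\to0$, equation~(\ref{shift}) and Lemma~\ref{lem:tail}(i) give
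\begin{equation}\label{Delta}
\Delta=Lt^2\delta+o(1).
\end{equation}
On $\mathcal B$ we have $\Sigma_\mu\le\omega^2R^2/(1-R^2)$. Lemma~\ref{lem:scalar}(i) then gives $\Sigma_\mu\le\{R^2+o(1)\}n$ and $t^2\delta\le R^2+o(1)$. This proves the upper bound.

For the lower bound fix $0<r<R^2$, and give $s^0=\lfloor rn/t_0^2\rfloor$ coordinates the value $\mu_j=t_0+\sqrt{t_0}$. This signal is in $\mathcal B$, $s^0/p\to0$, and $a_j\to1$ on $S^0$. By~(\ref{delta}), $t^2\delta\to r$. Let $r\uparrow R^2$.

\emph{Part (a), $L=\infty$.} Now $t^2=o(x_0)$. Give $s^0=\lfloor rn/t_0^2\rfloor$ coordinates the value $t_0$, where $0<r<R^2/2$ is small. By~(\ref{delta}), $\delta\le Cr$, so $t-t_0$ is small and $a_j\ge0.4$ on $S^0$, whereas $a(t)\le1/4$. A second use of~(\ref{delta}) gives $\delta\ge cr/t^2$. By Lemma~\ref{lem:rho}(i), $\rho\ge\rho_0$. So~(\ref{shift}) and Lemma~\ref{lem:tail} yield $\Delta\ge crx_0^2/t^4\to\infty$. As $s^0\le p/2$, the FWER tends to one.

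\emph{Upper bounds in (b) and (c).} If $L=0$, use $\FDR\le\FWER$. Otherwise $t=o(x)$. By~(\ref{shift}) and Lemmas~\ref{lem:tail} and~\ref{lem:rho}(ii),
\[
\Delta\le Cx_0\{(x_0-x)_++x(\rho-\rho_0)_+\}\le Cx^2\bar e/t^2 .
\]
Fix $K\ge1$. If $\abs{\mu_j}\le K/x$, then $e_j\le3t^2\mu_j^2$, and these $\mu_j^2$ sum to at most $\min(pK^2/x^2,Cn)$. For the other indices put $u=x\min(\abs{\mu_j},2t)\ge K$. Then $x^2e_j/t^2\le2u^2e^{2ut/x}$. By Lemma~\ref{lem:tail}(i), $\pi_j\ge\Psi_\rho(x-u/x)\ge e^{u/4}\Psi_\rho(x)$. With $Q=\Lambda/\{2p\Psi_\rho(x)\}\ge1/2$, we obtain
\[
\Delta\le C\,\frac{\min(K^2p,\ n\log n)}N+Ce^{-K/8}Q .
\]
By Lemma~\ref{lem:rates},
\[
\FDR\le\min\{1-\exp(-\lambda e^\Delta),\ 2/Q\}+o(1).
\]
If $Q\to\infty$, the FDR vanishes, so assume $Q\to Q_\infty<\infty$. When $N/\min(p,n\log n)\to\infty$, letting $K\to\infty$ gives $\limsup\Delta\le0$. Thus $\limsup\FDR\le\alpha$, with equality for $\beta^0=0$. In general take $K=8\log(2eQ_\infty)$. The limiting FDR is at most $\min\{\lambda e^{C\log^2(2eQ_\infty)},2/Q_\infty\}$. Use the first term if its exponent is below $\frac12\log(1/\alpha)$, and the second otherwise. This gives the upper bound in (c).

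\emph{Lower bounds in (b) and (c).} Suppose $N\le C\min(p,n\log n)$, so that $t^2=O(\log\log n)$. Fix $0<r\le1/2$ and $K\ge1$, and give $s^0=\lfloor rp\rfloor$ coordinates the value $K/x_0$. This signal is in $\mathcal B$ if $rK^2p/(n\log n)$ is small enough. On $S^0$ we have $a_j-a(t)\sim\mu_j^2t\phi(t)$, so~(\ref{delta}) gives $\delta\ge crK^2t^2/x_0^2$. Again $\rho\ge\rho_0$, and therefore $\Delta\ge crK^2$. By Lemma~\ref{lem:tail}(i), $\Lambda\le e^{CK}\Lambda_0$. Lemma~\ref{lem:rates} yields
\[
\liminf\FDR\ge\frac{\Lambda_*}{1+e^{CK}\Lambda_*},\qquad\Lambda_*=\lambda(1-r)e^{crK^2}.
\]
For (b), fix $rK^2$ at a small value and take $K$ so large that $(1-r)e^{crK^2}>1$. The right side then exceeds $\alpha$ for all small $\alpha$. For (c), $p=o(n\log n)$ permits $r=1/2$ and any $K$. Take $K=C\sqrt{\log(1/\alpha)}$, so that $\Lambda_*\ge1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sign}}\label{app:sign}

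The assumptions imply $n-s^0\ge\kappa n$ and $s^0(1+t_*^2)\le n$. Every solution of~(\ref{E1}) has $t\le t_*$. As in Lemma~\ref{lem:scalar}(iii), $t_*\le(1-c)\varsigma_*\sqrt{2\log p}$.

\begin{lemma}\label{lem:strong}
Suppose that~(\ref{E1}) holds and $\min_{j\in S^0}\abs{\mu_j}-t\to\infty$. Then the sum in~(\ref{E2}) equals $n-\sigma^2/\nu_*^2+o(n)$. If~(\ref{E2}) holds as well, then $\nu\sim\nu_*$ and $\varsigma\sim\varsigma_*$.
\end{lemma}

\begin{proof}
On $S^0$ we have $a_j\to1$ uniformly. So $Na(t)=Na(t_*)+o(n)$, and $t-t_*\to0$ because $Na(t_*)\ge\kappa n$. By~(\ref{risk}), $\E h_j^2\sim1+t^2$ on $S^0$. This proves the first claim, and~(\ref{E2}) then gives $\nu\sim\nu_*$. Next, $b_u(\mu_j,t)\le1-a_j\to0$ on $S^0$, and $\abs{b_u(0,t)-b_u(0,t_*)}\le2\{a(t)-a(t_*)\}$. Thus $f(\rho_*)=o(n)$, and Lemma~\ref{lem:scalar}(ii) gives $\rho-\rho_*\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
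(a) Lemma~\ref{lem:strong} applies uniformly to $\nu\le(1+\varepsilon)\nu_*$. By the intermediate value theorem, (\ref{E1}) and~(\ref{E2}) have a solution with $\nu\sim\nu_*$. It satisfies~(\ref{adm}) and $\varsigma\sim\varsigma_*$. Let $x=(1+\varepsilon/3)\varsigma\sqrt{2\log p}$. On $S^0$,
\[
\abs{\mu_j}-x\ge\varsigma\big\{(1+\varepsilon/2)\sqrt{2\log s^0}+(\varepsilon/6)\sqrt{2\log p}\big\}.
\]
By Lemma~\ref{lem:tail}(ii), both $p\Psi_\rho(x)$ and $\sum_{j\in S^0}\Psi_\rho(\abs{\mu_j}-x)$ tend to zero. By~(\ref{product}) with $\ell=1$, the threshold $\nu(x-t)$ recovers the signs with probability tending to one.

With probability tending to one the threshold~(\ref{new}) is smaller than this one, so it keeps all of $S^0$ with the right signs. Proposition~\ref{prop:new} bounds the probability of a false discovery. The same holds for~(\ref{qut}) when $L=0$, by~(\ref{level}) and~(\ref{Delta}), which used only~(\ref{adm}).

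(b) Here $\norm{\beta^0}_2^2\le s^0\beta_*^2\le C\sigma^2\log n$, so~(\ref{adm}) holds. Let $\bar\mu$ be the common value of $\abs{\mu_j}$ on $S^0$. Along a subsequence, $\bar\mu-t$ either tends to infinity or is bounded above. By Lemma~\ref{lem:strong} in the first case and Lemma~\ref{lem:scalar}(iii) in the second, for all sufficiently small $\varepsilon'>0$,
\[
\bar\mu\le(1-2\varepsilon')\varsigma\big(\sqrt{2\log p}+\sqrt{2\log s^0}\big),\qquad x:=(1-\varepsilon')\varsigma\sqrt{2\log p}>t .
\]
Since $(p-s^0)\Psi_\rho(x)\to\infty$, Lemma~\ref{lem:rates} shows that, with probability tending to one, some null coefficient has $\abs{\bmed_j}>\nu(x-t)$.

If $\log s^0=o(\log p)$, then $\Psi_\rho(\bar\mu-x)\to1$. If $\log s^0\asymp\log p$, then $s^0\Psi_\rho(\bar\mu-x)\to\infty$. In either case, (\ref{product}) with $\ell\le2$ and Chebyshev's inequality show that, with probability tending to one, some $j\in S^0$ has $\sign(\beta^0_j)\bmed_j\le\nu(x-t)$. No threshold treats both coefficients correctly.
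\end{proof}

\end{document}
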